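\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode,fullpage,times}
\usepackage[numbers,square]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\reals}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bp}{\operatorname{bp}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\conv}{\operatorname{conv}}

\title{Width-Independent Convergence Guarantees for Deep ReLU Networks\\ Beyond the Black-Box Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roulet and Harchaoui bound the complexity of training a deep network by $O(L\eps^{-2})$, where the smoothness constant $L$ is computed from the layers. This constant is infinite for ReLU networks. We show that, for ReLU networks with trainable offsets, the same bound holds for $(\delta,\eps)$-Goldstein stationarity, $\delta\le\eps$, with $L$ of order $1/\delta$. For fully connected and convolutional networks with weights of bounded Euclidean norm, the constant does not depend on the width. On a fixed training set, this lowers the best known width-independent cost from $\delta^{-1}\eps^{-3}$ to $\delta^{-1}\eps^{-2}$ forward and backward passes. The exponent of $\eps$ is also improved when $\delta>\eps$. The method averages gradients over one segment that crosses every kink transversally, and computes this average by back-propagating secant slopes.
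\end{abstract}

\section{Introduction}
The training objective of a deep network is a chain of simple computations. Roulet and Harchaoui~\citep[Sec.~4]{RH} use this structure to compute a bound $L$ on the smoothness constant of the objective over a product of Euclidean balls. Combined with~\citep{GLZ}, their estimate shows that projected gradient descent finds an $\eps$-stationary point in $O(L\Delta\eps^{-2})$ iterations, where $\Delta$ is the initial gap. The guarantee needs smooth activations, as does the recent unconstrained analysis of Mu and Klabjan~\citep{MK}. One rectified linear unit (ReLU) is enough to make $L$ infinite.

For ReLU networks, one can instead turn to the theory of Lipschitz functions, and look for a convex combination of gradients, taken within distance $\delta$, whose norm is at most $\eps$~\citep{Gold}. Randomized methods find one with about $\delta^{-1}\eps^{-3}$ gradients in any dimension~\citep{ZLJSJ,DDLPY}, and stochastic gradients suffice~\citep{CMO}. Kornowski~\citep{K1} recently proved that this rate is optimal for zero-respecting first-order methods on Lipschitz functions, even with exact gradients. Cutting planes reach $\delta^{-1}\eps^{-2}$, but at the price of a factor equal to the number of parameters~\citep{DDLPY}. The work closest to ours is that of Jordan et al.~\citep{JKLSZ}, who introduced the idea of smoothing a ReLU network through its offsets. Their method is deterministic. Its cost is $\delta^{-1}\eps^{-3}$ times the logarithm of a smoothness constant that is exponential in the size of the network. We show here that the structure of the network improves the exponent of $\eps$, at no cost in the width. For $\delta=\eps$ and a fixed training set, the number of passes drops from $\eps^{-4}$ to $\eps^{-3}$.

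In Sec.~\ref{sec:pb}, we describe the networks and the notion of stationarity. In Sec.~\ref{sec:oracle}, we construct a direction along which all pre-activations increase, and we show how to average gradients along it by a modified backward pass. In Sec.~\ref{sec:optim}, we state the convergence guarantee and the smoothness estimate behind it. In Sec.~\ref{sec:appli}, we apply the result to standard architectures. The proofs are in the Appendix.

\section{Problem formulation}\label{sec:pb}
\subsection{Deep network architecture}
Norms are Euclidean for vectors and spectral for matrices, unless marked otherwise. A network has $N$ rectified units, arranged in $\tau$ layers. Its parameters are $u=(w;b)\in\reals^p$, where $b$ collects the offsets of the rectified units and $w$ all other parameters. On the $i$th sample, the pre-activations $z\in\reals^N$, the activations $x\in\reals^N$ and the loss are given by
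\begin{equation}\label{eq:net}
z=\phi_i(u,x)=\phi_i^0(w,x)+Pb,\qquad x=\max(z,0),\qquad f_i(u)=h_i(u,x).
\end{equation}
The maps $\phi_i$ and $h_i$ are continuously differentiable. Each coordinate of $\phi_i$ involves only the activations of earlier layers, so that a forward pass solves~\eqref{eq:net}. The matrix $P$ has entries in $\{0,1\}$ and assigns one offset to each unit. Every offset is used, and it may be shared by several units of one layer, as in a convolution. The smooth modules of the network and the regularization are absorbed in $\phi_i$ and $h_i$. This representation follows the abs-normal form of Griewank~\citep{Gr}.

We consider the problem
\[
\min_{u\in C}\ F(u)=\frac1n\sum_{i=1}^n f_i(u),
\]
where $C$ is a compact convex set, such as a product of balls. Fix $\rho\geq 1+\max_{u\in C}\|u\|$. Let $U_0$ and $U$ be the open balls centered at the origin with radii $2\rho$ and $2\rho+2$. For a given sample, we write
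\[
A=\partial_x\phi_i\in\reals^{N\times N},\qquad B=\partial_u\phi_i\in\reals^{N\times p},\qquad c=\nabla_uh_i,\qquad q=\nabla_xh_i .
\]

\begin{assumption}\label{asm}
There are constants $\ell,L,R\ge1$ and a convex set $X$, containing the activations of all samples for all $u\in U$, such that the following holds on $U\times X$.
\begin{enumerate}[label=(\alph*),nosep]
\item The Jacobians of $\phi_i$ and $h_i$ are bounded by $\ell$ and are $L$-Lipschitz.
\item There is an $\ell$-Lipschitz map $\alpha(w)$, common to all samples, with one positive coordinate per offset, such that $a=P\alpha(w)$ satisfies, for every unit $j$,
\[
\|a\|\le R,\qquad \|A_{j\cdot}\|\le a_j,\qquad \|A_{\cdot j}\|\le a_j,\qquad |q_j|\le \ell a_j .
\]
\end{enumerate}
\end{assumption}
Part (a) concerns only the smooth modules, to which the estimates of~\citep{RH} apply. In part (b), $a_j$ measures the size of the weights that enter and leave unit $j$. Given (a), part (b) always holds with $a_j=\ell$ and $R=\ell\sqrt N$. Its role is to allow constants that do not depend on the width, see Prop.~\ref{prop:layers}.

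Throughout, we set
\[
\Gamma=(1+2R)^\tau,\qquad \Lambda=2\ell^2\Gamma .
\]
The letter $\kappa\geq 1$ denotes a quantity of the form $(2\ell L\Gamma)^{O(1)}$, with an absolute exponent that may change from line to line. We write $Y\lesssim Z$ for $Y\le\kappa Z$.

\subsection{Stationarity}
Let $\partial F$ be the Clarke subdifferential of $F$ and $N_C$ the normal cone of $C$. Define
\[
\partial_\delta F(u)=\conv\bigcup_{\|u'-u\|\le\delta}\partial F(u'),\qquad
N_C^\delta(u)=\conv\bigcup_{u'\in C,\ \|u'-u\|\le\delta}N_C(u').
\]
\begin{definition}
A point $u\in C$ is \emph{$(\delta,\eps)$-stationary} if $\dist(0,\partial_\delta F(u)+N_C^\delta(u))\le\eps$. It is a \emph{$(\delta,\eps)$-KKT point} if the same holds with $N_C(u)$ in place of $N_C^\delta(u)$.
\end{definition}
Away from the boundary of $C$, both notions are the usual Goldstein stationarity. If $F$ is $L_F$-smooth, a $(\delta,\eps)$-KKT point is $(\eps+L_F\delta)$-stationary in the classical sense. The regime that corresponds to the criterion of~\citep{RH} is therefore $\delta\le\eps$.

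\section{Oracle arithmetic complexity}\label{sec:oracle}
\subsection{Averaged gradient oracle}
Set $\gamma_1=1$ and $\gamma_{t+1}=\gamma_t+R(2\gamma_t-1)$, so that $2\gamma_t-1=(1+2R)^{t-1}$. Let $\alpha_t$ be the block of $\alpha$ that belongs to layer $t$, and define the direction
\[
v(u)=\big(0;\ \gamma_1\alpha_1(w);\ldots;\gamma_\tau\alpha_\tau(w)\big)\in\reals^p ,
\]
which moves only the offsets. We have $\|v\|\le R\Gamma$, and $v$ is $\ell\Gamma$-Lipschitz. Fix a length $0<\mu\le1/(\ell R\Gamma)$. For $u\in U_0$, the segment $u(s)=u+sv(u)$, $0\le s\le\mu$, lies in $U$. Along this segment, the change in each offset outweighs the changes inherited from the earlier layers.

\begin{lemma}\label{lem:trans}
For every sample, every unit $j$ and $0\le s<s'\le\mu$, the pre-activations at $u(s)$ and $u(s')$ satisfy
\[
a_j(s'-s)\le z_j(s')-z_j(s)\le\Gamma a_j(s'-s).
\]
\end{lemma}
Each pre-activation thus vanishes at most once on the segment, and $f_i$ is differentiable at $u(s)$ for all but finitely many $s$. Our oracle is the \emph{averaged gradient}
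\[
G(u)=\frac1n\sum_{i=1}^nG_i(u),\qquad G_i(u)=\frac1\mu\int_0^\mu\nabla f_i(u+sv(u))\,ds .
\]

\subsection{Secant back-propagation}
\subsubsection{Algorithm}
Given derivatives $J=(A,B,c,q)$ and a diagonal matrix $\Theta$ with entries $\theta_j\in[0,1]$, let
\begin{equation}\label{eq:bp}
\bp(J,\Theta)=c+B^\top\Theta\lambda,\qquad\text{where}\quad\lambda=q+A^\top\Theta\lambda .
\end{equation}
The equation for $\lambda$ is solved from the last layer to the first. This is the ordinary backward pass, with the slopes of the rectifiers replaced by the $\theta_j$, and it has the same cost.

Algo.~\ref{algo:secant} cuts the segment into cells and runs one such pass per cell, using secant slopes. Back-propagating secant slopes is the rescale rule of DeepLIFT~\citep{SGK}, which was observed empirically to approximate path-averaged input gradients~\citep{ACOG}; see also the secant mode of~\citep{Gr}. The subdivision follows the scheme of Birman and Solomjak~\citep{BS}. For a cell $I=[s_0,s_1]$, the units that switch in $I$ and their mass are
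\[
S_I=\{j: z_j(s_0)<0<z_j(s_1)\},\qquad M(I)=\sum_{j\in S_I}a_j^2 .
\]
Both are read from the forward passes at the endpoints of $I$.

\begin{algorithm}[ht]\caption{Secant back-propagation}\label{algo:secant}
\begin{algorithmic}[1]
\State {\bf Inputs:} sample $i$, point $u\in U_0$, length $\mu$, integer $K\ge1$
\State Split $[0,\mu]$ into $K$ cells of equal length
\While{some cell $I$ has $|I|\,M(I)>\mu R^2/K^2$}
\State Replace $I$ by its two halves
\EndWhile
\For{each cell $I=[s_0,s_1]$}
\State Set $\theta_j=(x_j(s_1)-x_j(s_0))/(z_j(s_1)-z_j(s_0))$ for all $j$
\State Compute $g^I=\bp(J(s_0),\Theta)$, where $J(s_0)$ holds the derivatives at $(u(s_0),x(s_0))$
\EndFor
\State {\bf Output:} $Q_{i,K}(u)=\mu^{-1}\sum_I|I|\,g^I$
\end{algorithmic}
\end{algorithm}

\subsubsection{Complexity}
A \emph{pass} is one forward evaluation of~\eqref{eq:net}, or one evaluation of~\eqref{eq:bp}, on one sample. For each pass, our algorithms also use $O(1)$ vector operations, evaluations of $\alpha$ and projections onto $C$. For the networks of Sec.~\ref{sec:appli} on a product of balls, these cost $O(p+N)$ operations and do not change the order of the cost.

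\begin{proposition}\label{prop:quad}
Algo.~\ref{algo:secant} uses at most $3K+1$ forward passes and $3K$ backward passes, and
\[
\|Q_{i,K}(u)-G_i(u)\|\lesssim K^{-3/2}+\mu K^{-1}.
\]
\end{proposition}
The bound does not involve the number of discontinuities of the integrand. The randomization of Rhee and Glynn~\citep{RG} then removes the bias.

\begin{proposition}\label{prop:unbiased}
For every $\sigma\in[\mu,1]$ and $u\in U_0$, one can compute a random vector $\hat G$ with $\E\hat G=G(u)$ and $\E\|\hat G-G(u)\|^2\le\sigma^2$, in an expected number of passes
$\lesssim\min\{(n/\sigma)^{2/3},\ \sigma^{-2}\}$.
\end{proposition}

\section{Optimization complexity}\label{sec:optim}
\subsection{Convergence rate to a stationary point}
\begin{theorem}\label{thm}
Suppose that Assumption~\ref{asm} holds. Let $\delta,\eps\in(0,1]$, $u_0\in C$ and $\Delta\ge\max\{F(u_0)-\min_CF,\ \delta\}$. Set $\chi=\max\{1,\delta/\eps\}$.
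\begin{enumerate}[label=(\roman*)]
\item A randomized algorithm returns, with probability at least $3/4$, a $(\delta,\eps)$-stationary point, after an expected number of passes at most
\[
\frac{\kappa\Delta}{\delta\eps^2}\,\min\Big\{n^{2/3}\chi^{1/3},\ \frac1\eps\Big\}.
\]
In particular, $\kappa\, n^{2/3}\Delta\,\delta^{-1}\eps^{-2}$ passes suffice when $\delta\le\eps$.
\item Projected gradient descent, with gradients given by Algo.~\ref{algo:secant}, deterministically returns a $(\delta,\eps)$-KKT point within $\kappa\chi\Delta\,\delta^{-1}\eps^{-2}$ iterations. Each iteration uses at most $\kappa n\eps^{-2/3}$ passes.
\end{enumerate}
\end{theorem}

On the feasible sets of~\citep{RH}, the normal cone need not be enlarged in (i).
\begin{corollary}\label{cor}
Let $C$ be a product of $m$ centered Euclidean balls with radii $R_1,\dots,R_m>0$, and let $\delta\le\eps$. A $(\delta,\eps)$-KKT point can be found with probability at least $3/4$ in an expected number of passes at most $\kappa' n^{2/3}\Delta\,\delta^{-1}\eps^{-2}$, where $\kappa'=\kappa\sqrt m/\min\{1,R_1,\dots,R_m\}$.
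\end{corollary}

\paragraph{Remarks.}
\begin{enumerate}
\item For smooth networks, the guarantee of~\citep{RH} for gradient descent amounts to $O(nL_F\Delta\eps^{-2})$ passes. Corollary~\ref{cor} extends it to rectified networks with $\kappa'/\delta$ in place of $L_F$. If there is no rectified unit, then $v=0$ and $Q_{i,1}=G_i=\nabla f_i$, and the method in (ii) reduces to theirs.
\item The best previous dimension-free bound known to us is of order $\delta^{-1}\eps^{-3}$ passes~\citep{CMO}. The order of (i) in $(n,\delta,\eps)$ is never larger, and it is smaller when $n\ll\eps^{-3/2}\chi^{-1/2}$. For fixed $n$, it is $\delta^{-1}\eps^{-2}$ if $\delta\le\eps$, and $\delta^{-2/3}\eps^{-7/3}$ if $\delta\ge\eps$.
\item General Lipschitz functions behave differently. With a gap and a Lipschitz constant of order one, zero-respecting methods need $\Omega(\delta^{-1}\eps^{-3})$ gradients once $\eps$ is below a constant multiple of $\delta$~\citep{K1}. Deterministic black-box methods need a number of queries exponential in the dimension~\citep{K2,DY}.
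\item Like the estimates of~\citep{RH}, $\kappa$ can be exponential in the depth. We have not optimized it, and it is larger than the squared Lipschitz constant that appears in~\citep{CMO}. We do not claim that the exponents in Theorem~\ref{thm} are optimal.
\end{enumerate}

\subsection{Smoothness estimates}
Efficient black-box smoothing at radius $\delta$ gives a smoothness constant of order $\sqrt p/\delta$, and the dependence on $p$ cannot be avoided~\citep{KS}. The averaged gradient has no such factor. Since $v$ depends on $u$, it is only approximately a gradient field.

\begin{definition}
A continuous vector field $V$ is a \emph{$\beta$-gradient} of a locally Lipschitz function $\Psi$ if, at every $u$,
$\limsup_{d\to0}|\Psi(u+d)-\Psi(u)-\langle V(u),d\rangle|/\|d\|\le\beta$.
\end{definition}

\begin{proposition}\label{prop:smooth}
Let $\Phi(u)=\mu^{-1}\int_0^\mu F(u+sv(u))\,ds$. The following holds on $U_0$.
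\begin{enumerate}[label=(\roman*),nosep]
\item $G(u)\in\partial_{R\Gamma\mu}F(u)$ and $\|G(u)\|\le\Lambda$.
\item $G$ is $(\kappa/\mu)$-Lipschitz.
\item $\Phi$ is $2\Lambda$-Lipschitz, $|\Phi-F|\le\Lambda R\Gamma\mu$, and $G$ is a $(\Lambda\ell\Gamma\mu)$-gradient of $\Phi$.
\end{enumerate}
\end{proposition}
Part (ii) comes from a cancellation. The jump of the gradient at the kink of unit $j$ carries a factor $a_j$, and the segment crosses this kink at speed at least $a_j$. The order $1/\mu$ is the best possible: for $F(b)=\max(b,0)$, every selection of $\partial_\delta F$ has Lipschitz constant at least $1/(2\delta)$.

\subsection{Momentum with an inexact oracle}
Gradient descent on $G$ needs accuracy $\eps$ at each step, and gives part (ii) of the theorem. For part (i) we use Algo.~\ref{algo:mom}, which takes fewer steps and tolerates more noise. Exponentially distributed steps come from the continuized method of Even et al.~\citep{Even}, and were used for nonsmooth problems in~\citep{ZC}. Our energy argument is close to that of Hermant et al.~\citep{Her}, and the restarts are in the spirit of~\citep{LL}.

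\begin{algorithm}[ht]\caption{Restarted momentum with exponential steps}\label{algo:mom}
\begin{algorithmic}[1]
\State {\bf Inputs:} stochastic oracle for $V$, point $u_0$, positive numbers $H,\delta_1,\eps_1,\Delta_1$
\State Set $T=\lceil\sqrt{H\delta_1/\eps_1}\rceil$, $\eta=\delta_1/(7T^2\eps_1)$, $E=\lceil 672\Delta_1/(\delta_1\eps_1)\rceil$ and $u=u_0$
\For{each of $E$ epochs}
\State Record $u$ as the starting point of the epoch and set $d=0$
\For{$k=1,\dots,T$}
\State Draw $\xi_k$ from the exponential law of mean one and set $y_k=u+\xi_kd$
\State Draw an estimate $g_k$ of $V(y_k)$
\State Set $u=y_k-\eta g_k$ and $d=d-\eta g_k$
\State If $\|d\|>\eta T\eps_1$, declare an \emph{overflow} and end the epoch
\EndFor
\EndFor
\State {\bf Output:} the starting point $\bar u$ of an epoch chosen uniformly at random
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:mom}
Let $V$ be an $H$-Lipschitz $\beta$-gradient of $\Psi$ on $\reals^p$, with $\beta\le\eps_1/200$ and $\Psi(u_0)-\inf\Psi\le\Delta_1$. Suppose that, given the past and $y_k$, the estimate $g_k$ is unbiased and has variance at most $\sigma^2\le T\eps_1^2/200$. Then, with probability at least $3/4$, there are points $y_1,\dots,y_T$ within distance $\delta_1$ of $\bar u$ such that $\|T^{-1}\sum_kV(y_k)\|\le2\eps_1$.
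\end{lemma}
For $\delta\le\eps$ and $n=1$, an epoch has about $\eps^{-1/2}$ steps and tolerates $\sigma\approx\eps^{3/4}$. By Prop.~\ref{prop:unbiased}, each step costs about $\eps^{-1/2}$ passes. There are about $\Delta/(\delta\eps)$ epochs, which accounts for the rate in Theorem~\ref{thm}(i).

\section{Application}\label{sec:appli}
\subsection{Fully connected and convolutional networks}
Consider a network with $\tau$ rectified layers followed by an affine output layer. Each layer is a convolution with at most $\nu$ patches and one offset per channel, possibly preceded by a non-overlapping average pooling. A fully connected layer is the case of a single patch.

\begin{proposition}\label{prop:layers}
Suppose that the inputs have norm at most $m_0$. Suppose also that the losses and the regularization are $L_0$-smooth, with gradients of norm at most $L_0$ at the origin. Then Assumption~\ref{asm} holds with constants that depend only on $\tau,\rho,\nu,m_0$ and $L_0$. One can take $R=(\nu+\sqrt\nu)(2\rho+2)+1$.
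\end{proposition}
The number of passes in Theorem~\ref{thm} is thus independent of the numbers of neurons and channels.

\subsection{VGG network}
To obtain a finite smoothness constant for VGG~\citep{SZ}, Roulet and Harchaoui replace the ReLUs by soft-plus functions and max-pooling by average pooling. By Prop.~\ref{prop:layers}, with $\tau=15$ and the soft-max included in the loss, the first replacement is no longer needed for a convergence guarantee. We still need the second, because a shared offset does not separate the entries of a pooling window.

Skip connections between activations are covered by Theorem~\ref{thm} through the choice $a_j=\ell$. So is batch normalization followed by a trainable shift, if the whole batch is treated as one sample. With this choice the constants depend on $N$. Rectified units without offsets are not covered.

\appendix
\section{Notations and elementary estimates}
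We drop the index $i$ when working with a single sample. For a vector $y$ and a set of units $S$, $y_S$ is the restriction of $y$ to $S$. For two tuples of derivatives, $\|J-J'\|$ is the sum of the norms of the four differences.

Let $J$ hold the derivatives at a point of $U\times X$, and let $\Theta$ be diagonal with entries in $[0,1]$. The matrix $A$ is strictly block lower triangular with $\tau$ blocks, and $\|A\|\le\|A\|_F\le R$. Hence
\begin{equation}\label{eq:inv}
\|(\Id-A\Theta)^{-1}\|,\ \|(\Id-A^\top\Theta)^{-1}\|\ \le\ \sum_{k=0}^{\tau-1}R^k\ \le\ \Gamma .
\end{equation}
The \emph{costate} of $(J,\Theta)$ is the vector $\lambda$ in~\eqref{eq:bp}. Its \emph{tangent} in a direction $e\in\reals^p$ is the solution of $\zeta=Be+A\Theta\zeta$. For $\|e\|=1$, \eqref{eq:inv} and the $j$th rows of these two equations give
\begin{equation}\label{eq:coord}
\|\lambda\|,\|\zeta\|\le\ell\Gamma,\qquad|\lambda_j|\le2\ell\Gamma a_j,\qquad|\zeta_j|\le|(Be)_j|+\ell\Gamma a_j .
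\end{equation}
A point $u\in U$ is \emph{regular} if no $z_j(u)$ vanishes. We then write $D$ for the diagonal matrix with entries $D_j=\mathbf 1\{z_j>0\}$.

\begin{lemma}\label{lem:lip}
On $U$, the maps $z$ and $x$ are $\ell\Gamma$-Lipschitz and $f$ is $\Lambda$-Lipschitz. Near a regular point they are continuously differentiable. At such a point, the derivative of $z$ in direction $e$ is the tangent of $(J,D)$, and $\nabla f=\bp(J,D)$.
\end{lemma}
\begin{proof}
For $u,u'\in U$, we have $z-z'=\bar B(u-u')+\bar A(x-x')$, where the bars denote averages over the segment from $(u',x')$ to $(u,x)$. Moreover, $x-x'=\Theta(z-z')$ for some diagonal $\Theta$ with entries in $[0,1]$. The bound~\eqref{eq:inv} also holds for $\bar A$, so $\|x-x'\|\le\|z-z'\|\le\ell\Gamma\|u-u'\|$. Then $f$ has Lipschitz constant at most $\ell(1+\ell\Gamma)\le\Lambda$. Near a regular point, $x=Dz$ with $D$ constant, and the other claims follow from the chain rule, layer by layer.
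\end{proof}

\begin{lemma}\label{lem:compare}
Let $\zeta$ be the tangent of $(J,\Theta)$ in a unit direction $e$, and let $\lambda'$ be the costate of $(J',\Theta')$. Then
\[
\Big|\langle e,\bp(J,\Theta)-\bp(J',\Theta')\rangle-\sum_j\zeta_j(\theta_j-\theta_j')\lambda_j'\Big|\lesssim\|J-J'\| .
\]
\end{lemma}
\begin{proof}
We have $e^\top B^\top=\zeta^\top(\Id-\Theta A^\top)$. Using $A^\top\Theta\lambda=\lambda-q$ and $A'^\top\Theta'\lambda'=\lambda'-q'$, we get
\[
e^\top B^\top\Theta\lambda=\zeta^\top\Theta q,\qquad
e^\top B^\top\Theta'\lambda'=\zeta^\top(\Theta'-\Theta)\lambda'+\zeta^\top\Theta q'-\zeta^\top\Theta(A-A')^\top\Theta'\lambda' .
\]
The expression inside the absolute value is therefore
\[
e^\top(c-c')+e^\top(B-B')^\top\Theta'\lambda'+\zeta^\top\Theta(q-q')+\zeta^\top\Theta(A-A')^\top\Theta'\lambda',
\]
and we conclude with~\eqref{eq:coord}.
\end{proof}

For a curve $\psi$ in $\reals^N$ indexed by $s\in[0,\mu]$, write $\psi_j^*=\sup_s|\psi_j(s)|$. If $\psi$ is Lipschitz, then $\psi_j^*\le|\psi_j(0)|+\int_0^\mu|\dot\psi_j|$. Since $\mu\le1$, Minkowski's inequality gives
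\begin{equation}\label{eq:env}
\|\psi^*\|\le\|\psi(0)\|+\operatorname{Lip}(\psi).
\end{equation}

\section{Oracle arithmetic complexity proofs}
\begin{proof}[Proof of Lemma~\ref{lem:trans}]
The parameter $w$, and hence $a$, is constant along the segment. We show by induction on $t$ that the activations of the layers before $t$ change, jointly, by at most $(\gamma_t-1)(s'-s)$ in norm. This is trivial for $t=1$. Suppose that it holds for $t$, and let $j$ be a unit of layer $t$. The row $A_{j\cdot}$ is supported on earlier layers and has norm at most $a_j$ throughout the convex set $X$. Thus
\[
|z_j(s')-z_j(s)-\gamma_ta_j(s'-s)|=|\phi^0_j(w,x(s'))-\phi_j^0(w,x(s))|\le a_j(\gamma_t-1)(s'-s),
\]
where $\phi_j^0$ is the $j$th coordinate of $\phi^0$. The increment of $z_j$ therefore lies between $a_j(s'-s)$ and $(2\gamma_t-1)a_j(s'-s)$, which proves the claim for layer $t$. The activations of this layer change by at most $R(2\gamma_t-1)(s'-s)$ in norm, and the definition of $\gamma_{t+1}$ completes the induction.
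\end{proof}

We record two facts about the segment. First, $s\mapsto J(s)$ is $\kappa$-Lipschitz, by Lemma~\ref{lem:lip}. Second, let $\zeta(s)$ be the tangent of $(J(s),D(s))$ in a fixed unit direction $e$, defined when $u(s)$ is regular. By~\eqref{eq:coord}, and by~\eqref{eq:env} applied to $B(s)e$,
\begin{equation}\label{eq:zstar}
\|\zeta^*\|\lesssim1 .
\end{equation}

\begin{lemma}\label{lem:osc}
Let $I$ be a cell, $S=S_I$ and $M=M(I)$. For regular $s,s'$ in the interior of $I$,
\[
\|(\zeta(s)-\zeta(s'))_S\|\lesssim\sqrt M\,\|\zeta(s')_S\|+|I|,\qquad\|(\dot z(s)-\dot z(s'))_S\|\lesssim M+|I| .
\]
\end{lemma}
\begin{proof}
Mark the quantities at $s'$ with a prime. Subtracting the two tangent equations gives
\[
\zeta-\zeta'=o+A\big[(D-D')\zeta'+D(\zeta-\zeta')\big],\qquad o=(B-B')e+(A-A')D'\zeta',
\]
with $\|o\|\lesssim|I|$. The diagonal of $D-D'$ is supported on $S$, so~\eqref{eq:inv} yields $\|\zeta-\zeta'\|\lesssim\|\zeta'_S\|+|I|$. The vector in brackets thus has norm $\lesssim\|\zeta'_S\|+|I|$. The rows of $A$ indexed by $S$ form a matrix of Frobenius norm at most $\sqrt M\le R$. Restricting the identity to $S$ proves the first claim.

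The velocity $\dot z$ is the tangent in direction $v$, and $\|v\|\lesssim1$. By linearity, the first claim applies to $\dot z$. Lemma~\ref{lem:trans} gives $\|\dot z(s')_S\|\le\Gamma\sqrt M$, and the second claim follows.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:quad}]
\emph{Number of cells.} By Lemma~\ref{lem:trans}, cells with disjoint interiors have disjoint sets $S_I$, so their masses sum to at most $R^2$. A cell of length $\mu/(2^lK)$ is bisected only if its mass exceeds $2^lR^2/K$. There are fewer than $K/2^l$ such cells. Summing over $l\ge0$ gives at most $2K$ bisections, and so at most $3K$ final cells. Each endpoint needs one forward pass and each final cell one backward pass.

\emph{Error on one cell.} Fix a unit vector $e$ and a final cell $I=[s_0,s_1]$, and write $S=S_I$, $M=M(I)$. Let $\lambda^I$ be the costate of $(J(s_0),\Theta)$. For $j\notin S$, we have $D_j(s)=\theta_j$ in the interior of $I$. Lemmas~\ref{lem:lip} and~\ref{lem:compare} then give
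\[
\Big|\int_I\langle e,\nabla f(u(s))-g^I\rangle ds\Big|\le|T_1|+|T_2|+\kappa|I|^2,
\]
where, for a fixed regular $s'$ in the interior of $I$,
\[
T_1=\int_I\sum_{j\in S}(\zeta_j(s)-\zeta_j(s'))(D_j(s)-\theta_j)\lambda^I_j\,ds,\qquad
T_2=\sum_{j\in S}\zeta_j(s')\lambda_j^I\int_I(D_j(s)-\theta_j)\,ds .
\]
By~\eqref{eq:coord}, $\|\lambda^I_S\|\lesssim\sqrt M$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:osc} give $|T_1|\lesssim|I|(M\|\zeta^*_S\|+|I|)$.

For $T_2$ we use the choice of the slopes. Since $\dot x_j=D_j\dot z_j$ almost everywhere, the definition of $\theta_j$ says that $\int_I(D_j-\theta_j)\dot z_j\,ds=0$. Hence
\[
\int_I(D_j(s)-\theta_j)\,ds=\frac1{\dot z_j(s')}\int_I(D_j(s)-\theta_j)(\dot z_j(s')-\dot z_j(s))\,ds .
\]
We have $\dot z_j(s')\ge a_j$ and $|\lambda_j^I|\lesssim a_j$, so $|\lambda_j^I|/\dot z_j(s')\lesssim1$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:osc} give $|T_2|\lesssim\|\zeta^*_S\|\,|I|(M+|I|)$. With~\eqref{eq:zstar}, the error on $I$ is $\lesssim|I|M(I)\|\zeta^*_{S_I}\|+|I|^2$.

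\emph{Summation.} Every final cell has $|I|M(I)\le\mu R^2/K^2$ and $|I|\le\mu/K$. Since the sets $S_I$ are disjoint, $\sum_I\|\zeta^*_{S_I}\|\le\sqrt{3K}\,\|\zeta^*\|\lesssim\sqrt K$. Therefore
\[
|\langle e,G_i(u)-Q_{i,K}(u)\rangle|\lesssim K^{-2}\sqrt K+\mu/K ,
\]
uniformly over the unit vectors $e$.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prop:unbiased}]
If $n\sigma^2\ge1$, the minimum equals $\sigma^{-2}$. It then suffices to average $\lceil\Lambda^2/\sigma^2\rceil$ independent copies of $\nabla f_i(u(s))$, with $i$ and $s$ uniform.

Suppose that $n\sigma^2<1$. Independently for each $i$, draw $l\ge1$ with probability $2\cdot3^{-l}$ and set
\[
\hat G_i=Q_{i,K}+\tfrac12\,3^l\,(Q_{i,2^lK}-Q_{i,2^{l-1}K}).
\]
By Prop.~\ref{prop:quad}, the series for $\E\hat G_i$ converges absolutely and telescopes to $G_i(u)$. The expected cost is $O(\sum_l3^{-l}2^lK)=O(K)$. The variance is at most
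\[
\sum_{l\ge1}\tfrac12\,3^l\|Q_{i,2^lK}-Q_{i,2^{l-1}K}\|^2\lesssim\sum_{l\ge1}3^l(8^{-l}K^{-3}+4^{-l}\mu^2K^{-2})\lesssim K^{-3}+\mu^2K^{-2}.
\]
The average $\hat G$ of the $\hat G_i$ thus has variance at most $\kappa(K^{-3}+\mu^2K^{-2})/n$. With this value of $\kappa$, take $K=\lceil2\kappa(n\sigma^2)^{-1/3}\rceil\ge2\kappa$. Since $\mu\le\sigma$, the variance is at most $\sigma^2$. The expected cost is $O(nK)\lesssim(n/\sigma)^{2/3}$.
\end{proof}

\section{Smoothness computations}
\begin{proof}[Proof of Prop.~\ref{prop:smooth}]
(i) For all but finitely many $s$, the point $u(s)$ is regular for every sample. Then $\nabla F(u(s))$ has norm at most $\Lambda$ and belongs to $\partial_{R\Gamma\mu}F(u)$. This set is convex and compact, so it contains the average $G(u)$.

(ii) It suffices to treat one sample. Let $u,u'\in U_0$ and $r=\|u-u'\|$, and mark with a prime the quantities on the segment that starts at $u'$. The difference $d(s)=u(s)-u'(s)$ satisfies $\|d(s)\|\le2r$ and $\|\dot d\|\le\ell\Gamma r$. By Lemma~\ref{lem:lip}, both $\|x(s)-x'(s)\|$ and $\|J(s)-J'(s)\|$ are $\lesssim r$.

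We first bound $\omega_j=\sup_s|z_j(s)-z'_j(s)|$. Write
\[
z(s)-z'(s)=\big[\phi(u(s),x(s))-\phi(u(s),x'(s))\big]+\psi(s),\qquad
\psi(s)=\Big(\int_0^1B\big(u'(s)+td(s),x'(s)\big)dt\Big)d(s).
\]
The $j$th coordinate of the bracket is $\lesssim a_jr$ in absolute value. The matrix in $\psi(s)$ is bounded by $\ell$ and is $\kappa$-Lipschitz in $s$. Hence $\|\psi(0)\|\lesssim r$ and $\operatorname{Lip}(\psi)\lesssim r$. By~\eqref{eq:env}, $\|\omega\|\lesssim r$.

If $D_j(s)\ne D_j'(s)$, then $|z_j'(s)|\le\omega_j$. By Lemma~\ref{lem:trans}, this happens on a set of measure at most $2\omega_j/a_j'$. Also $|\lambda_j'(s)|\lesssim a_j'$, by~\eqref{eq:coord}. Integrating Lemma~\ref{lem:compare} over $s$ and using~\eqref{eq:zstar}, we get, for every unit vector $e$,
\[
|\langle e,G_i(u)-G_i(u')\rangle|\lesssim r+\frac1\mu\sum_j\zeta_j^*\,a_j'\,\frac{\omega_j}{a_j'}\le r+\frac{\|\zeta^*\|\|\omega\|}\mu\lesssim\frac r\mu .
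\]

(iii) The map $u\mapsto u+sv(u)$ is $2$-Lipschitz and moves points by at most $R\Gamma\mu$. This gives the first two claims. For the third, fix $u$ and let $\Phi_u(d)=\mu^{-1}\int_0^\mu F(u+d+sv(u))\,ds$ for small $d$. The function $F$ is Lipschitz and is differentiable at $u(s)$ for almost every $s$. By dominated convergence, $\Phi_u$ is differentiable at $0$ with gradient $G(u)$. Finally, $|\Phi(u+d)-\Phi_u(d)|\le\Lambda\mu\|v(u+d)-v(u)\|\le\Lambda\ell\Gamma\mu\|d\|$.
\end{proof}

\section{Smoothness of layers}
\begin{proof}[Proof of Prop.~\ref{prop:layers}]
Let $\bar\rho=2\rho+2$, and let $W_t$ be the weights of layer $t\le\tau+1$. The offsets of the output layer are counted in $w$. Patch extraction and non-overlapping average pooling have norm at most one. The bilinear part of layer $t$ thus has norm at most $\sqrt\nu\,\|W_t\|_F\|x_{t-1}\|$, where $x_{t-1}$ is the output of layer $t-1$. Also $\|P\|\le\sqrt\nu$. On $U$ we get $\|x_t\|\le m_t$, where $m_t=\sqrt\nu\bar\rho(m_{t-1}+1)$. Let $X$ be the product of the balls of radii $m_1,\dots,m_\tau$. The map $\phi_i$ is bi-affine, and $h_i$ is a smooth loss composed with a bi-affine map, plus the regularization. The chain rule gives part (a), with constants that depend only on the listed quantities. We take $\ell\ge1+\sqrt\nu$ large enough to also bound the gradients of the losses at all outputs reached from $U\times X$.

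For channel $k$ of layer $t\le\tau$, let $W^{\rm in}_{t,k}$ be the filter that produces it, and let $W^{\rm out}_{t,k}$ be the entries of $W_{t+1}$ that read it. Set
\[
\alpha_{t,k}(w)=\|W^{\rm in}_{t,k}\|_F+\sqrt\nu\,\|W^{\rm out}_{t,k}\|_F+N^{-1/2}.
\]
For a unit $j$ of this channel, $\|A_{j\cdot}\|\le\|W^{\rm in}_{t,k}\|_F$. The derivative of the affine map of layer $t+1$ with respect to $x_j$ has norm at most $\sqrt\nu\,\|W^{\rm out}_{t,k}\|_F$. If $t<\tau$, this bounds $\|A_{\cdot j}\|$, and $q_j=0$. If $t=\tau$, it bounds $|q_j|/\ell$, and $A_{\cdot j}=0$.

Each weight belongs to at most one incoming block and at most one outgoing block. Hence $\alpha$ is $(1+\sqrt\nu)$-Lipschitz, and $\|P\alpha\|\le\sqrt\nu(1+\sqrt\nu)\bar\rho+1$.
\end{proof}

\section{Optimization complexity proofs}
Let $V$ be a $\beta$-gradient of $\Psi$ on an open convex set. Along a segment, $t\mapsto\Psi(u+td)$ is absolutely continuous, and its derivative is within $\beta\|d\|$ of $\langle V(u+td),d\rangle$ almost everywhere. Thus
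\begin{equation}\label{eq:line}
\Psi(u+\xi d)-\Psi(u)\le\int_0^\xi\langle V(u+td),d\rangle\,dt+\beta\xi\|d\|\qquad(\xi\geq0).
\end{equation}
If $V$ is also $H$-Lipschitz, then
\begin{equation}\label{eq:descent}
\Psi(u+d)\le\Psi(u)+\langle V(u),d\rangle+\beta\|d\|+\tfrac H2\|d\|^2 .
\end{equation}

\subsection{Momentum}
\begin{proof}[Proof of Lemma~\ref{lem:mom}]
The field $V$ grows at most linearly and $\Psi$ at most quadratically. By induction the iterates have finite second moments, so the expectations below are finite. Let $\bar d=\eta T\eps_1$ and $W=\bar d^2/\eta=\eta T^2\eps_1^2=\delta_1\eps_1/7$. Note that $\eta H\le1/7$.

\emph{One step.} Condition on the state $(u,d)$ before a step, so that $\|d\|\le\bar d$. Let $y=u+\xi d$, and let $g$ be the estimate of $V(y)$. For a continuous function $\psi$ of linear growth, $\E\int_0^\xi\psi(t)dt=\int_0^\infty e^{-t}\psi(t)dt=\E\psi(\xi)$. By~\eqref{eq:line},
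\[
\E\Psi(y)-\Psi(u)\le\E\langle V(y),d\rangle+\beta\bar d=\E\langle g,d\rangle+\beta\bar d .
\]
By~\eqref{eq:descent} and $\beta\|g\|\le\beta^2+\|g\|^2/4$,
\[
\Psi(y-\eta g)-\Psi(y)\le-\eta\langle V(y),g\rangle+\eta\beta^2+\tfrac\eta2\|g\|^2 .
\]
Moreover, $(\|d-\eta g\|^2-\|d\|^2)/(2\eta)=-\langle g,d\rangle+\frac\eta2\|g\|^2$. We add these three relations and use $\E[\|g\|^2-\langle V(y),g\rangle]\le\sigma^2$. The energy $\Psi(u)+\|d\|^2/(2\eta)$ then increases in expectation by at most
\[
\eta\sigma^2+\eta\beta^2+\beta\bar d\le\frac WT\Big(\frac1{200}+\frac1{200^2}+\frac1{200}\Big)\le\frac W{96\,T}.
\]

\emph{Overflows are rare.} An epoch starts with $d=0$ and has at most $T$ steps. Whether a step is executed depends only on the past. At an overflow, $\|d\|^2/(2\eta)>W/2$. Hence, for each epoch,
\[
\E\Psi(u_{\rm end})\le\E\Psi(u_{\rm start})-\tfrac W2\,\mathbb P(\text{overflow})+\tfrac W{96}.
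\]
We sum over the $E\ge96\Delta_1/W$ epochs. The epoch chosen at random overflows with probability at most $2(\Delta_1/(EW)+1/96)\le1/24$.

\emph{Epochs without overflow.} Within an epoch, the sum of $g_k-V(y_k)$ over the executed steps is a stopped martingale, with second moment at most $T\sigma^2$. Its norm exceeds $T\eps_1$ with probability at most $1/200$. By Markov's inequality, $\sum_k\xi_k>6T$ with probability at most $1/6$. Since $1/24+1/200+1/6<1/4$, with probability at least $3/4$ none of the three events occurs in the chosen epoch.

In that case, all $T$ steps are executed, and $d_k=-\eta\sum_{l\le k}g_l$ has norm at most $\bar d$ for every $k\le T$. Taking $k=T$ gives $\|T^{-1}\sum_kg_k\|\le\eps_1$, and so $\|T^{-1}\sum_kV(y_k)\|\le2\eps_1$. Finally,
\[
\|y_k-\bar u\|=\Big\|\sum_{l\le k}\xi_ld_{l-1}+d_{k-1}\Big\|\le(6T+1)\bar d\le\delta_1 .\qedhere
\]
\end{proof}

\subsection{Convergence rates}
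In both parts of Theorem~\ref{thm}, we take
\[
\mu=\frac{\min\{\delta,\eps\}}{400\,\Lambda\ell R\Gamma}.
\]
Then $1/\mu\lesssim\chi/\delta$. By Prop.~\ref{prop:smooth}, $G(u)\in\partial_{\delta/4}F(u)$, $|\Phi-F|\le\delta/400$, and $G$ is a $\beta$-gradient of $\Phi$ with $\beta=\eps/400$. We write $\Pi$ for the projection onto $C$.

\begin{proof}[Proof of Theorem~\ref{thm}(i)]
Set $\delta_1=\delta/4$ and $\eps_1=\eps/2$.

\emph{An unconstrained problem.} Let $\pi(u)=u$ if $\|u\|\le\rho$, and $\pi(u)=(1-(1-\rho/\|u\|)^2)u$ otherwise. This map sends $\reals^p$ into $U_0$. With $t=\rho/\|u\|\le1$, its Jacobian outside the ball is
\[
\nabla\pi(u)=(2t-t^2)\Id-2t(1-t)\,uu^\top/\|u\|^2 .
\]
This matrix has norm at most one and equals $\Id$ at $t=1$. Since $\rho\ge1$, $\nabla\pi$ is Lipschitz on $\reals^p$ with an absolute constant. Let $H_0=(\Lambda+1)/\delta_1$, and define
\[
\Psi(u)=\Phi(\pi(u))+\tfrac{H_0}2\dist(u,C)^2,\qquad V(u)=\nabla\pi(u)\,G(\pi(u))+H_0(u-\Pi u).
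\]
The map $\pi$ is continuously differentiable and $1$-Lipschitz, so $V$ is a $\beta$-gradient of $\Psi$. The map $\Id-\Pi$ is $1$-Lipschitz. By Prop.~\ref{prop:smooth}, $V$ is thus $H$-Lipschitz for some $H$ with $2\chi/\delta\le H\lesssim\chi/\delta$. Since $\pi$ fixes $C$,
\[
\Psi(u)\ge\Phi(\Pi u)-2\Lambda\dist(u,C)+\tfrac{H_0}2\dist(u,C)^2\ge\min_CF-\frac\delta{400}-\frac{2\Lambda^2}{H_0}.
\]
It follows that $\Psi(u_0)-\inf\Psi\le\Delta_1:=\Delta+\Lambda\delta\lesssim\Delta$.

\emph{The algorithm and its cost.} We run Algo.~\ref{algo:mom} and return $\hat u=\Pi\bar u$. With $T_0=\sqrt{\chi/\eps}\geq1$, we have $T_0\le T\lesssim T_0$. Set $\sigma^2=T_0\eps^2/800$. Then $\sigma^2\le T\eps_1^2/200$, and $\mu\le\sigma\le1$ because $T_0\le1/\eps$. Replacing $G(\pi(u))$ in $V(u)$ by the estimate of Prop.~\ref{prop:unbiased} gives an unbiased oracle with variance at most $\sigma^2$. The expected number of passes in an epoch is
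\[
\lesssim T_0\min\big\{n^{2/3}(T_0\eps^2)^{-1/3},\ (T_0\eps^2)^{-1}\big\}=\frac1\eps\min\Big\{n^{2/3}\chi^{1/3},\ \frac1\eps\Big\}.
\]
There are $E\lesssim\Delta/(\delta\eps)$ epochs, which gives the stated cost.

\emph{Stationarity.} By Lemma~\ref{lem:mom}, with probability at least $3/4$ there are points $y_k$ within distance $\delta_1$ of $\bar u$ such that $\|T^{-1}\sum_kV(y_k)\|\le\eps$. The first term of $V$ has norm at most $\Lambda$, so
\[
\Big\|\frac1T\sum_k(y_k-\Pi y_k)\Big\|\le\frac{\Lambda+1}{H_0}=\delta_1 .
\]
As $\Id-\Pi$ is $1$-Lipschitz, we get $\|\bar u-\hat u\|\le2\delta_1$, and so $\|y_k-\hat u\|\le3\delta/4<1$. In particular $\pi$ is the identity near $y_k$, and
\[
V(y_k)=G(y_k)+H_0(y_k-\Pi y_k).
\]
The first term lies in $\partial_{\delta/4}F(y_k)\subset\partial_\delta F(\hat u)$. The second lies in $N_C(\Pi y_k)$, and $\|\Pi y_k-\hat u\|\le\delta_1$. Averaging over $k$ shows that $\hat u$ is $(\delta,\eps)$-stationary.
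\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}(ii)]
Let $H=\kappa/\mu\lesssim\chi/\delta$ be the Lipschitz bound of Prop.~\ref{prop:smooth}. By Prop.~\ref{prop:quad} and $\mu\le\eps$, we can choose $K\lesssim\eps^{-2/3}$ such that $Q=n^{-1}\sum_iQ_{i,K}$ satisfies $\|Q-G\|\le\eps/24$ on $U_0$. Iterate $u_{k+1}=\Pi(u_k-Q(u_k)/H)$, write $r_k=\|u_{k+1}-u_k\|$, and return $u_{k+1}$ as soon as $Hr_k\le\eps/3$.

The projection gives $\langle Q(u_k),u_{k+1}-u_k\rangle\le-Hr_k^2$. If $Hr_k>\eps/3$, then~\eqref{eq:descent} and $\beta+\eps/24\le\eps/12$ yield
\[
\Phi(u_{k+1})-\Phi(u_k)\le-\tfrac H2r_k^2+\tfrac\eps{12}r_k\le-\tfrac H4r_k^2\le-\frac{\eps^2}{36H}.
\]
Since $\Phi(u_0)-\min_C\Phi\le2\Delta$, the method stops within $1+72H\Delta/\eps^2$ iterations. At the last one, the vector $y=H(u_k-u_{k+1})-Q(u_k)$ lies in $N_C(u_{k+1})$, and $\|G(u_{k+1})+y\|\le2Hr_k+\eps/24\le\eps$. As $G(u_{k+1})\in\partial_\delta F(u_{k+1})$, the output is a $(\delta,\eps)$-KKT point.
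\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Let $R_*=\min\{1,R_1,\dots,R_m\}$ and $\delta'=\delta R_*/(8(\Lambda+1)\sqrt m)\le\eps/2$. Theorem~\ref{thm}(i), applied with $(\delta',\eps/2)$, has the stated cost. When it succeeds, it returns $u\in C$ such that $\|g+y\|\le\eps/2$ for some $g\in\partial_{\delta'}F(u)$ and $y\in N_C^{\delta'}(u)$. In particular $\|y\|\le\Lambda+1$.

Index the blocks by $t$. Set $\hat u_t=R_tu_t/\|u_t\|$ if $\|u_t\|\ge R_t-\delta'$, and $\hat u_t=u_t$ otherwise. Then $\|\hat u-u\|\le\sqrt m\,\delta'$, so $g\in\partial_\delta F(\hat u)$.

Each block $y_t$ is a nonnegative combination of points of the sphere of radius $R_t$ that lie within distance $\delta'$ of $u_t$. Let $c_t$ be the sum of the coefficients, and set $\hat y_t=c_t\hat u_t$. If $c_t>0$, then $\hat u_t$ is on the sphere, so $\hat y\in N_C(\hat u)$. We have $\|y_t-\hat y_t\|\le2\delta'c_t$, and therefore $\|y_t\|\ge c_t(R_t-2\delta')\ge c_tR_t/2$. Hence $\|y-\hat y\|\le4\delta'\|y\|/R_*\le\eps/2$, and $\|g+\hat y\|\le\eps$.
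\end{proof}

\end{document}
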